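# Why must a PAC-Bayes prior be good? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard-Weibel, Clerico, Moscoviz and Guedj showed that the best guarantee offered by a PAC-Bayes bound is determined by the law of the empirical risk under the prior, and is monotone in that law. They deduced that Catoni's bound can only be small if the prior gives an explicit mass to low-risk predictors. We prove these three results in full generality, each in a few lines and with no auxiliary lemma. The mass requirement turns out to be Markov's inequality for the Gibbs posterior. This view improves its constants and proves a phase transition that had been observed numerically.

## 1 Introduction

A PAC-Bayes bound certifies a randomised predictor, the *posterior*, by combining its empirical risk with its divergence from a reference distribution, the *prior* (Catoni, 2007; Alquier, 2024). Since the posterior can be optimised, it is natural to ask which priors make a small certificate possible. Picard-Weibel et al. (2025), henceforth PCMG, answer with three theorems. The optimised bound depends only on the law of the empirical risk under the prior. It increases with that law in the stochastic order. Finally, for Catoni's bound, any target forces an explicit lower bound on the prior mass of good predictors.

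The first two statements have close relatives. That conditioning reduces a convex divergence goes back to Kullback and Leibler (1951) and Csiszár (1967). In the theory of risk measures, Lacker (2015, Theorem 2.7) derives law invariance from this property, for additive penalties and bounded functions on Polish spaces. He compares two spaces through a kernel supplied by Strassen's theorem, then swaps their roles. Passing from law invariance to stochastic monotonicity through a common probability space is also standard in that theory (see Bäuerle and Müller, 2006). Within PAC-Bayes, Honavar et al. (2026) use disintegration to reduce the relative entropy along a measurable map. Closer to the third statement, Maurer (2025) bounds the Gibbs partition function from below by the prior mass of good predictors, which gives sufficient rather than necessary conditions.

The present work shortens the proofs of all three theorems, which we number as PCMG do.

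| Result | Proof in PCMG | Proof here |
|---|---|---|
| Theorem 1 | Conditioning, a lemma on derivatives of push-forward measures and their lifts, an auxiliary objective, and two separate inequalities | One conditioning step, applied symmetrically |
| Theorem 2 | A coupling, a new density built by a second conditioning, and a second use of Jensen's inequality | One posterior, evaluated on two quantile functions |
| Theorem 3 | Theorems 1 and 2, inversion of the bound for Bernoulli risks, a window of temperatures, and a critical point computation | Markov's inequality and a completed square |

The conditioning step in Theorem 1 is the one PCMG use, and the swap appears in Lacker's argument. Our gain there is that nothing else is needed. Theorem 2 then follows by the standard device just mentioned. The proof of Theorem 3 takes a different route from the original one, is independent of the other two, and gives a stronger conclusion.

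**Structure.** Section 2 fixes the notation and Section 3 recalls the bounds under study. Section 4 treats general bounds, and Section 5 treats Catoni's. Section 6 evaluates the results at the scale of MNIST, and Section 7 concludes. The theorems are proved in Appendix A.

## 2 Notation and setting

**Notation.** Let $\mathbb R^+=[0,\infty)$, and let $\Pi_{\mathcal A}$ be the set of probability measures on a measurable space $\mathcal A$. We write $\pi[f]$ for the expectation of $f$ under $\pi$, and $\pi^{\#f}$ for its law. A *density under $\pi$* is a measurable $f:\mathcal A\to\mathbb R^+$ with $\pi[f]=1$. For laws on $\mathbb R^+$, the relation $\rho_1\le_{\rm stoch}\rho_2$ means that $\rho_1([0,x])\ge\rho_2([0,x])$ for all $x$. The law $r\mathrm{Ber}(q)$ has mass $q$ at $r$ and $1-q$ at $0$. The relative entropy $\mathrm{KL}(\pi_1,\pi_2)\ge0$ equals $\pi_1[\log\frac{\mathrm d\pi_1}{\mathrm d\pi_2}]$ when $\pi_1\ll\pi_2$, and is infinite otherwise.

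We use the textbook properties of conditional expectation (Kallenberg, 2002). If $f$ is a density under $\pi$ and $X:\mathcal A\to\mathbb R^+$ is measurable, then $\pi[f\mid X]=g(X)$ for a Borel function $g:\mathbb R^+\to\mathbb R^+$. This means that $\pi[\phi(X)g(X)]=\pi[\phi(X)f]$ for every Borel $\phi\ge0$. For convex $D:\mathbb R^+\to\mathbb R$, Jensen's inequality gives $\pi[D(g(X))]\le\pi[D(f)]$. Both sides exist in $(-\infty,\infty]$ because $D$ has an affine minorant. A jump of $D$ at $0$ is harmless, since $f=0$ almost surely on $\{g(X)=0\}$.

**Setting.** The predictor space $\Gamma$ is an arbitrary measurable space, equipped with a prior $\pi_{\rm p}\in\Pi_\Gamma$. All our statements hold dataset by dataset. The empirical risk is therefore just a measurable function $R:\Gamma\to\mathbb R^+$, which need not be bounded or integrable. Following PCMG, we call $\pi_{\rm p}^{\#R}$ the *risk prior*.

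## 3 PAC-Bayes generalisation bounds

We consider the same bounds as PCMG, namely those that see a posterior through its mean risk and a divergence.

**Definition 1.** Given $D:\mathbb R^+\to\mathbb R$ and $b:\mathbb R^2\to\mathbb R$, a bound $B$ is *of class $\mathcal B(D,b)$* if
$$B(\pi,\pi_{\rm p},R)=b\Big(\pi[R],\ \pi_{\rm p}\big[D\big(\tfrac{\mathrm d\pi}{\mathrm d\pi_{\rm p}}\big)\big]\Big)$$
for $\pi\ll\pi_{\rm p}$, and $B(\pi,\pi_{\rm p},R)=+\infty$ for every other $\pi$.

**Assumption 1.** For each $d$, the map $m\mapsto b(m,d)$ is non-decreasing.

**Assumption 2.** $D$ is convex and, for each $m$, the map $d\mapsto b(m,d)$ is non-decreasing.

We set $b=+\infty$ when an argument is infinite, though any extension that keeps the assumed monotonicity works equally well. Infima are taken in the extended reals. The optimised bound is
$$V(\pi_{\rm p},R)=\inf_{\pi\ll\pi_{\rm p}}B(\pi,\pi_{\rm p},R)=\inf_f\ b\big(\pi_{\rm p}[Rf],\ \pi_{\rm p}[D(f)]\big),\tag{1}$$
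where $f$ ranges over the densities under $\pi_{\rm p}$. We assume neither that $b$ is continuous nor that the infimum is attained.

The main example is Catoni's bound. For a sample size $n\ge1$, a level $\delta\in(0,1)$ and a temperature $\lambda>0$, it reads
$$B_{{\rm Cat},\lambda}(\pi,\pi_{\rm p},R)=\pi[R]+\lambda\,\mathrm{KL}(\pi,\pi_{\rm p})+c_\lambda,\qquad c_\lambda=\lambda\log\frac1\delta+\frac1{8n\lambda}.\tag{2}$$
It is a valid certificate when $R$ averages $n$ i.i.d. losses in $[0,1]$ (Alquier, 2024), but we only need its formula.

Let $Z=\pi_{\rm p}[e^{-R/\lambda}]\in(0,1]$. The *Gibbs posterior* $\hat\pi$ has density $e^{-R/\lambda}/Z$ under the prior, and its bound is finite because $Re^{-R/\lambda}$ is bounded. For any $\pi$ with a finite bound, integrating $\log\frac{\mathrm d\pi}{\mathrm d\hat\pi}=\log\frac{\mathrm d\pi}{\mathrm d\pi_{\rm p}}+R/\lambda+\log Z$ under $\pi$ gives the classical identity (Catoni, 2007)
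$$B_{{\rm Cat},\lambda}(\pi,\pi_{\rm p},R)=\lambda\,\mathrm{KL}(\pi,\hat\pi)+c_\lambda-\lambda\log Z.\tag{3}$$

## 4 Impact of the prior on the optimised bound

We first show that $V$ depends only on the risk prior. We are then free to realise risk priors on whichever predictor space is convenient, and a suitable choice makes monotonicity evident. The quantile requirements follow.

### 4.1 The minimum as a function of the risk prior

Averaging a density over predictors of equal risk keeps its mean risk and cannot increase its divergence. The outcome is a function of the risk value alone, so it can be reused on any space with the same risk prior. Appendix A.1 writes this out, proving the next theorem.

**Theorem 1.** *Under Assumption 2, there is a map $B^{\min}_{D,b}$ on $\Pi_{\mathbb R^+}$, depending only on $D$ and $b$, such that*
$$\inf_{\pi\ll\pi_{\rm p}}B(\pi,\pi_{\rm p},R)=B^{\min}_{D,b}\big(\pi_{\rm p}^{\#R}\big)$$
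*for every predictor space, prior $\pi_{\rm p}$, risk $R$ and bound $B$ of class $\mathcal B(D,b)$.*

### 4.2 The minimum as a non-decreasing functional

Two ordered risk priors arise from a single prior and two pointwise ordered risks. Every posterior then does at least as well on the smaller risk, so no new posterior has to be built (see Appendix A.2).

**Theorem 2.** *Under Assumptions 1 and 2, if $\rho_1\le_{\rm stoch}\rho_2$ in $\Pi_{\mathbb R^+}$, then $B^{\min}_{D,b}(\rho_1)\le B^{\min}_{D,b}(\rho_2)$.*

### 4.3 Quantile requirements

For completeness, we recover Corollaries 1 and 2 of PCMG by their comparison with two-point laws. Write $B^{\min}_{D,b}(r,q)$ for $B^{\min}_{D,b}(r\mathrm{Ber}(q))$. For a target $G$, let
$$Q(r,G)=\inf\{q\in[0,1]:B^{\min}_{D,b}(r,q)>G\},\qquad\inf\varnothing=1.$$

**Corollary 1.** *Under Assumptions 1 and 2, for every $r\ge0$,*
$$B^{\min}_{D,b}\big(\pi_{\rm p}^{\#R}\big)\ge B^{\min}_{D,b}\big(r,\pi_{\rm p}(R\ge r)\big).$$
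*If the left-hand side is at most $G$, then $\pi_{\rm p}(R<r)\ge1-Q(r,G)$.*

*Proof.* For $0\le q\le\pi_{\rm p}(R\ge r)$ we have $r\mathrm{Ber}(q)\le_{\rm stoch}\pi_{\rm p}^{\#R}$, so Theorem 2 gives $B^{\min}_{D,b}(r,q)\le B^{\min}_{D,b}(\pi_{\rm p}^{\#R})$. This proves the first claim. If the latter value is at most $G$, no such $q$ belongs to the set defining $Q(r,G)$. Hence $Q(r,G)\ge\pi_{\rm p}(R\ge r)$. ∎

## 5 Prior requirements for Catoni's bound

Fix a target $G$, and set
$$\varepsilon=\sqrt{\frac{\log(1/\delta)}{2n}},\qquad r_*=G-\varepsilon,\qquad q_*=\frac{e^{-2nG^2}}{\delta}.$$
If some posterior reaches the target, so does the Gibbs posterior. Whatever the temperature, its mean risk is then at most $r_*$ and its density is at most $1/q_*$. The first fact places posterior mass on good predictors, and the second converts it into prior mass. This gives the following result (see Appendix A.3).

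**Theorem 3.** *Suppose that $B_{{\rm Cat},\lambda}(\pi,\pi_{\rm p},R)\le G$ for some $\lambda>0$ and some posterior $\pi$. Then $G\ge\varepsilon$ and, for every $\alpha\in(0,1)$,*
$$\pi_{\rm p}\Big(R\le\frac{r_*}{1-\alpha}\Big)\ge\alpha\,q_*.$$

Theorem 3 of PCMG asserts the same mass on the larger set $\{R\le G/(1-\alpha)\}$, so it follows at once. Their remaining case, $G<\varepsilon$, holds because the target is then unreachable.

Neither constant can be improved. Let $G\ge\varepsilon$, so that $r_*\ge0$ and $q_*\le1$. If $R\equiv r_*$, then (2) equals $G$ for $\pi=\pi_{\rm p}$ and $\lambda=1/(4n\varepsilon)$. Thus no mass is needed below $r_*$. If instead $\pi_{\rm p}(R=0)=q_*$, then (2) equals $G$ for $\pi=\pi_{\rm p}(\,\cdot\mid R=0)$ and $\lambda=1/(4nG)$, wherever the remaining mass lies. Thus no more than $q_*$ can be required.

PCMG observed numerically that the requirement jumps from $0$ to nearly $q_*$ just above $r_*$. Completing one more square proves this, with an error exponentially small in $nr_*^2$ (see Appendix A.4).

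**Theorem 4.** *Under the hypothesis of Theorem 3, suppose that $r_*>0$ and let $\eta=e^{-nr_*^2/2}$. Then*
$$\pi_{\rm p}\Big(R\le\frac{r_*}{1-\eta}\Big)\ge(1-\eta)\,q_*.$$

## 6 Implications at the scale of MNIST

PCMG illustrate their result with $n=60\,000$, $\delta=0.035$ and $G=1.5\%$. Here $r_*\approx0.971\%$, $q_*\approx5.37\times10^{-11}$ and $\eta\approx0.059$. Any prior that reaches the target with Catoni's bound must meet the following conditions, rounded conservatively.

| Result | Prior mass at least | On empirical risks at most |
|---|---|---|
| PCMG, Theorem 3, $\alpha=0.1$ | $5.3\times10^{-12}$ | $1.67\%$ |
| Theorem 3, $\alpha=0.1$ | $5.3\times10^{-12}$ | $1.08\%$ |
| Theorem 4 | $5.0\times10^{-11}$ | $1.04\%$ |

The last line is close to their numerical estimate of $5.3\times10^{-11}$ on risks below $1\%$.

## 7 Conclusion

The general results of PCMG need a single application of Jensen's inequality. Their explicit requirement for Catoni's bound needs only the mean risk of the Gibbs posterior and a ceiling on its density. The latter argument relies on the exponential form of the minimiser, and we do not obtain explicit constants for other divergences. For those, Corollary 1 still reduces the question to a two-point problem.

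## A Proofs

### A.1 Proof of Theorem 1

Let $(\pi_1,R_1)$ and $(\pi_2,R_2)$ be prior–risk pairs, on any two spaces, with the same risk prior. Take a density $f$ under $\pi_1$ and write $\pi_1[f\mid R_1]=g(R_1)$. Then
$$\begin{aligned}
\pi_2[g(R_2)]&=\pi_1[g(R_1)]=1,\\
\pi_2[R_2\,g(R_2)]&=\pi_1[R_1\,g(R_1)]=\pi_1[R_1f],\\
\pi_2[D(g(R_2))]&=\pi_1[D(g(R_1))]\le\pi_1[D(f)].
\end{aligned}$$
The first equality in each line holds because the risks have the same law, and the inequality is Jensen's. So $g(R_2)$ is a density under $\pi_2$ whose bound, by Assumption 2, is at most that of $f$. Hence $V(\pi_2,R_2)\le V(\pi_1,R_1)$, with equality by symmetry. Since the pair $(\rho,\mathrm{Id})$ on $\mathbb R^+$ has risk prior $\rho$, we may take $B^{\min}_{D,b}(\rho)=V(\rho,\mathrm{Id})$. ∎

### A.2 Proof of Theorem 2

On $\Gamma=(0,1)$ with the uniform prior $\mu$, take as risks the quantile functions
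$$R_i(u)=\min\{x\ge0:\rho_i([0,x])\ge u\},\qquad i=1,2.$$
We have $R_i(u)\le x$ exactly when $u\le\rho_i([0,x])$. Therefore $R_i$ has law $\rho_i$, and $R_1\le R_2$. By Assumption 1, $B(\pi,\mu,R_1)\le B(\pi,\mu,R_2)$ for every $\pi$. Take infima over $\pi$ and apply Theorem 1. ∎

### A.3 Proof of Theorem 3

By (3), $B_{{\rm Cat},\lambda}(\hat\pi,\pi_{\rm p},R)=c_\lambda-\lambda\log Z\le G$. Completing the square,
$$\log Z\ \ge\ \frac{c_\lambda-G}{\lambda}\ =\ \log q_*+\frac{(\lambda^{-1}-4nG)^2}{8n}\ \ge\ \log q_*.\tag{4}$$
The arithmetic–geometric mean inequality gives $c_\lambda\ge\varepsilon$, so (2) yields $0\le\hat\pi[R]\le G-c_\lambda\le r_*$. In particular, $G\ge\varepsilon$.

Let $A=\{R\le r_*/(1-\alpha)\}$. Markov's inequality gives $\hat\pi(A)\ge\alpha$. (If $r_*=0$, then $\hat\pi[R]=0$ and $\hat\pi(A)=1$.) As the density of $\hat\pi$ is at most $1/Z$,
$$\pi_{\rm p}(A)\ \ge\ Z\,\hat\pi(A)\ \ge\ \alpha Z\ \ge\ \alpha q_*.\tag{5}$$
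∎

### A.4 Proof of Theorem 4

Let $p=\pi_{\rm p}(R\le r_*/(1-\eta))$. Since $\log(1/\delta)=2n\varepsilon^2$, the square in (4) can also be completed as
$$\log Z\ \ge\ \frac{c_\lambda-G}{\lambda}\ =\ -\frac{r_*}{\lambda}+\frac{(\lambda^{-1}-4n\varepsilon)^2}{8n}.\tag{6}$$
The centres $4nG$ and $4n\varepsilon$ are $4nr_*$ apart, so $\lambda^{-1}$ is at distance at least $2nr_*$ from one of them. The square term in (4) or in (6) is therefore at least $nr_*^2/2=\log(1/\eta)$.

If this holds in (4), then $\eta Z\ge q_*$, and (5) with $\alpha=\eta$ gives $p\ge\eta Z\ge q_*$.

If it holds in (6), then $e^{-r_*/\lambda}\le\eta Z$. Splitting the expectation that defines $Z$ at $R=r_*$ gives $Z\le p+e^{-r_*/\lambda}$. Hence $p\ge(1-\eta)Z\ge(1-\eta)q_*$. ∎
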